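# Limits of linear-region activations in deep networks: a sharp threshold for training

Claude

*Autonomous unpublished manuscript*

## Abstract

Murray, Abrol and Tanner showed that a deep network preserves correlations and approaches dynamical isometry, as accurately as desired, if the linear region $[-a,a]$ of its activation is enlarged at a fixed bias variance $\sigma_b^2$. We determine how far this can be taken before training fails. We consider nearly isometric networks of width $N$ and depth $L$, and a fixed data set that no affine function fits. We prove that gradient descent with stable step sizes reaches zero loss with high probability if and only if $a^2=o(NL\log NL)$. Equivalently, the correlation error $\varepsilon$ of one layer must satisfy $NL\varepsilon\to\infty$. Well beyond this threshold the network remains affine on the data forever. Below it, the non-affine part of the residual decays at rate $\sigma_b^2NL^2/2$, whatever the size of the linear region and the shape of the activation outside it. Reducing that part by a constant factor takes order $1/(L\varepsilon)$ steps at best, and the resulting fit is memorisation.

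## 1 Introduction

A fully connected network of width $N$ and depth $L$ maps an input $\mathbf h^{(0)}=\mathbf x\in\mathbb R^N$ to a scalar by

$$
\mathbf z^{(l)}=\mathbf W^{(l)}\mathbf h^{(l-1)}+\mathbf b^{(l)},\qquad \mathbf h^{(l)}=\phi(\mathbf z^{(l)}),\qquad f_\theta(\mathbf x)=\langle \mathbf w,\mathbf h^{(L)}\rangle, \tag{1}
$$

where $\theta$ collects the weights, the biases and the readout $\mathbf w$. Mean field theory [2–5] sets two goals for the choice of $\phi$ and of the initialisation: correlations between inputs should change slowly with depth, and the input-output Jacobian should be nearly isometric. Murray, Abrol and Tanner [1] met both goals with bounded activations that are linear on a large interval $[-a,a]$.

Their bounds improve without limit as $a$ grows. They caution, however, that a network which starts out linear may stay linear, and they ask for a quantitative link between correlation dynamics and training. We prove the corresponding lower bound and show that it is sharp. Their correlation error can be reduced to any level of larger order than $1/(NL)$, at a price in training time which we compute exactly. At order $1/(NL)$, training fails permanently with probability bounded away from zero. These results concern the finite network (1), with every parameter trained, for all time.

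Section 2 reviews earlier work and states Theorems 2.1 and 2.2. Section 3 derives them from six lemmas, which are proved in the appendices. Section 4 lists what remains open.

## 2 Principles for training nearly linear networks

Throughout, $Z$ is a standard Gaussian random variable.

### 2.1 Correlations and dynamical isometry at initialisation

We use the scaled-bounded activations of [1], with unit slope and a fixed shape:

$$\phi(z)=a\,\phi_1(z/a).$$

Here $\phi_1$ is odd, 1-Lipschitz, bounded by 1, equal to the identity on $[-1,1]$, and continuously differentiable off a finite set. We assume that $\kappa:=1-\lim_{z\downarrow1}\phi_1'(z)$ exists. Necessarily $\kappa\in[1,2]$, and $\kappa=1$ for the hard tanh.

Initialisation on the edge of chaos (EOC) means that $\sigma_w$ and $q^*$ solve

$$
q^*=\sigma_w^2\,\mathbb E[\phi(\sqrt{q^*}Z)^2]+\sigma_b^2,\qquad \sigma_w^2\,\mathbb E[\phi'(\sqrt{q^*}Z)^2]=1. \tag{2}
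$$

A solution exists by [1, Lemma 3.1], and any solution may be used below. Let $R$ be the mean field correlation map of one layer. Lemma 3.3 and Theorem 2.1 of [1] state that

$$
\varepsilon:=\frac{\sigma_b^2}{q^*}=\max_{\rho\in[0,1]}|R(\rho)-\rho|<\Big(\frac{8\sigma_b^2}{\pi a^2}\Big)^{1/3}. \tag{3}
$$

The same theorem controls the variance $\sigma^2_{JJ^T}$ of the Jacobian spectrum under orthogonal initialisation. For the hard tanh, $\sigma^2_{JJ^T}=Lp/(1-p)$, where $p$ is the probability that a neuron saturates [4]. By Lemma 3.1 below this is asymptotic to $L\varepsilon$, so for the hard tanh $L\varepsilon$ measures both goals.

Martens et al. [6] also discuss the danger of networks that are too linear. Combette, Pustelnik and Venaille [7] relate correlations to training at zero bias, taking the width to infinity before the depth.

### 2.2 Convergence and failure of gradient descent

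Convergence proofs based on the neural tangent kernel [8–11] fix the activation and take the width large. We use their strategy of confining the trajectory to a set on which the kernel is controlled. We also use the observation of Chizat, Oyallon and Bach [12] that a large output scale assists this. Hu, Xiao and Pennington [13] carried out the strategy for orthogonally initialised *linear* networks, at a width independent of depth.

The closest convergence results with rarely active nonlinearities concern one hidden layer of ReLU units with a large bias $B$ [14, 15]. Yang et al. [15] require a width of order at least $e^{B^2}$. Up to logarithms, each input must then activate at least the square root of the number of neurons. Locating our threshold requires a proof that works when the number of nonlinear neurons per input, over all layers together, diverges arbitrarily slowly.

On the negative side, linear pieces of an activation are known to create spurious local minima [16]. Holzmüller and Steinwart [17] proved that gradient descent on a two-layer ReLU network can end in one, because the kinks never reach the data. Our failure result rests on the same mechanism.

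### 2.3 Contribution: the largest trainable linear region and its cost

**Definition 2.1 (training regime).** The shape $\phi_1$, the variance $\sigma_b^2>0$, the data and a constant $c\in(0,1)$ are fixed. The depth $L$, the size $a$ and the step sizes depend on $N\to\infty$.

1. *Initialisation.* Equation (2) holds. Independently, each $\mathbf W^{(l)}/\sigma_w$ is Haar orthogonal, each $\mathbf b^{(l)}\sim\mathcal N(0,\sigma_b^2I)$, and $\mathbf w$ is a uniform unit vector.

2. *Data.* The unit vectors $\hat x_1,\dots,\hat x_n\in\mathbb R^d$ are distinct and, as in [10], share a nonzero last coordinate. Their Gram matrix is $G$ and their labels are $Y\in\mathbb R^n$. The inputs $\mathbf x_j=\sqrt{Nq^*}\,(\hat x_j,0)\in\mathbb R^N$ have mean square entry $q^*$.

3. *Optimiser.* Gradient descent is run on $\mathcal L=\frac12\|r\|^2$, where $r=(f_\theta(\mathbf x_j)-Y_j)_{j\le n}$. At a kink, backpropagation may use any value in $[-1,1]$ for $\phi'$. The step sizes form any sequence with
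$$0<\eta_s\le\frac{2-c}{NLq^*\|G\|},\qquad \tau_s:=\sum_{i<s}\eta_i\to\infty\quad\text{as }s\to\infty.$$

4. *Sizes.* With $\ell:=\log(NL)$, we have $L\ge\log N$, $\;N/\ell^3\to\infty$ and $L\varepsilon\,\ell^2\to0$.

The top eigenvalue of the tangent kernel will turn out to be asymptotic to $NLq^*\|G\|$, so item 3 is the usual stability condition. Item 4 allows the depth to exceed any power of the width. Its last condition says that the initialisation is good in the sense of [1], with a logarithmic margin. It holds whenever $a^2/(L\ell^3)\to\infty$.

Let $P$ be the orthogonal projection onto $\ker G$. Because of the shared coordinate, the range of $G$ consists of the values of affine functions on the data. Hence $\frac12\|PY\|^2$ is the least loss of an affine function. We write $\theta_s$ and $r_s$ for the parameters and the residual after $s$ steps.

**Theorem 2.1 (threshold).** *In the regime of Definition 2.1, put $m:=NL\varepsilon$.*

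*(a) Suppose that $m$ is bounded. Let $\mathcal T$ be the event that every preactivation of every training input lies in $(-a,a)$ at every step. Then*
$$\mathbb P(\mathcal T)=e^{-nm/\kappa^2}+o(1),$$
*and on $\mathcal T$ we have $\mathcal L(\theta_s)\ge\frac12\|PY\|^2$ for all $s$.*

*(b) Suppose that $m\to\infty$. Then, with probability tending to one, $\lim_{s\to\infty}\mathcal L(\theta_s)=0$.*

*Consequently, if $PY\ne0$, gradient descent fits the data with probability tending to one if and only if $NL\varepsilon\to\infty$. This condition is equivalent to $a^2=o(NL\log NL)$.*

**Theorem 2.2 (cost).** *In the same regime, suppose that $m\to\infty$, and put*
$$\lambda:=\tfrac12\sigma_b^2NL^2,\qquad \varsigma^2:=\frac{\sigma_b^2L}{\log(1/\varepsilon)}.$$

*(a) If $P\neq0$, then*
$$\sup_{s\ge0}\big\|Pr_s-e^{-\lambda\tau_s}Pr_0\big\|=o_{\mathbb P}(\|Pr_0\|).$$
*For fixed $D>1$, the first step $T_D$ at which $\|Pr_s\|\le\|Pr_0\|/D$ satisfies*
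$$T_D\cdot L\varepsilon\ \ge\ \frac{2\|G\|\log D}{2-c}+o_{\mathbb P}(1), \tag{4}$$
*with equality when the largest permitted step size is used throughout.*

*(b) Fix finitely many further inputs of the form in Definition 2.1, distinct from each other and from the training inputs. Let $P'$ project onto the kernel of their Gram matrix, and let $f^{\rm test}_s$ be the predictions on them at step $s$. Then*
$$\sup_{s\ge0}\|P'(f^{\rm test}_s-f^{\rm test}_0)\|=o_{\mathbb P}(\varsigma),\qquad \varsigma^{-1}P'f^{\rm test}_0\Rightarrow\mathcal N(0,P').$$

For the hard tanh, training therefore succeeds exactly when $N\sigma^2_{JJ^T}\to\infty$, and the best value of $T_D$ is inversely proportional to $\sigma^2_{JJ^T}$. Within this regime, better dynamical isometry means slower training. Theorem 2.2(b) says that, to leading order, the trained network is an affine function plus its initial white noise away from the training set.

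The failure in Theorem 2.1(a) is one of optimisation. Rescaling the first layer, the biases and the readout shows that the set of representable functions does not depend on $a$.

## 3 Analysis of gradient descent with scaled-bounded activations

### 3.1 Derivation of Theorems 2.1 and 2.2

We write the network as a linear network minus a sparse correction, and control the gradients of the two parts separately. Put

$$A:=\frac a{\sqrt{q^*}},\qquad p:=\mathbb P(|Z|>A),\qquad g(z):=z-A\phi_1(z/A).$$

The function $g$ vanishes on $[-A,A]$, and $0\le g'\le2$.

**Lemma 3.1.** *As $\varepsilon\to0$ we have $A\to\infty$ and*
$$\varepsilon\sim\kappa^2p,\qquad \mathbb E[g(Z)^2]\sim\frac{2\varepsilon}{A^2},\qquad A^2\sim2\log\frac1\varepsilon,\qquad 0\le\sigma_w-1=O(\varepsilon).$$

The lemmas of this section are proved in Appendix B. Lemma 3.1 identifies $m/\kappa^2$ as the mean field number of neurons that one input saturates. It also gives $a^2\sim2\sigma_b^2\varepsilon^{-1}\log\varepsilon^{-1}$, so $m\to\infty$ if and only if $a^2=o(NL\ell)$. We set

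$$t:=L\varepsilon=\frac mN,\qquad \omega:=\sqrt{t\ell}+\frac{\ell}{\sqrt N},\qquad M:=\lceil3m\rceil+d.$$

By Definition 2.1, $\omega\sqrt\ell\to0$.

**Change of coordinates.** Let $Q_0=I$ and $Q_l=\sigma_w^{-1}\mathbf W^{(l)}Q_{l-1}$, using the initial weights. We take as parameters

$$W_l=Q_l^T\mathbf W^{(l)}Q_{l-1},\qquad b_l=Q_l^T\mathbf b^{(l)},\qquad v=Q_L^T\mathbf w.$$

This is an isometry of parameter space, so it does not alter gradient descent. Initially $W_l=\sigma_wI$. The Haar matrices $Q_1,\dots,Q_L$, the Gaussian initial biases $b_l^0$ and the uniform initial readout $v_0$ are independent.

For a neuron $\alpha=(l,i)$, write $l(\alpha)=l$ and let $e_\alpha$ be the $i$th column of $Q_l^T$. Rotate the signals in layer $l$ by $Q_l^T$ and divide them by $\sqrt{q^*}$. With $h_0=u_j:=\mathbf x_j/\sqrt{q^*}$, the network becomes

$$
z_l=W_lh_{l-1}+\frac{b_l}{\sqrt{q^*}},\qquad h_l=z_l-\sum_{l(\alpha)=l}g(\zeta_\alpha)e_\alpha,\qquad \zeta_\alpha:=\langle e_\alpha,z_{l(\alpha)}\rangle. \tag{5}
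$$

Its output is $F_j:=\langle v,h_L\rangle=f_\theta(\mathbf x_j)/\sqrt{q^*}$.

**Lemma 3.2.** *On an extended probability space there are centred Gaussian vectors $(\xi_{\alpha1},\dots,\xi_{\alpha n},\nu_\alpha)$, independent over the neurons and with covariance $\operatorname{diag}(G,1)$, such that the following hold with probability tending to one, for a constant $C$.*

*(i) Adjoin to the $e_\alpha$ the first $d$ standard basis vectors as layer $0$, and $v_0$ as layer $L+1$. For all $x,y$ with at most $M$ nonzero entries each,*
$$\Big|\sum_{l(\beta)<l(\alpha)}x_\alpha y_\beta\langle e_\alpha,e_\beta\rangle\Big|\le C\omega\|x\|\|y\|. \tag{6}$$

*(ii) The sums $B_l:=\sum_{i\le l}b_i^0/\sqrt{q^*}$ satisfy $\|B_l\|\le2\sqrt{Nt}$, and $|\langle e_\alpha,B_{l(\alpha)}\rangle|\le C\omega$ for every neuron.*

*(iii) For every neuron and input, $|\langle e_\alpha,u_j\rangle-\xi_{\alpha j}|\le C\omega$ and $|\sqrt N\langle e_\alpha,v_0\rangle-\nu_\alpha|\le C\omega$.*

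Vectors in the same layer are orthonormal, so (6) gives the restricted isometry property

$$\Big\langle\sum x_\alpha e_\alpha,\sum y_\alpha e_\alpha\Big\rangle=\langle x,y\rangle+O(\omega\|x\|\|y\|). \tag{7}$$

By duality and the triangle inequality, for any set $T$ of at most $M$ neurons, any vectors $w_i$ and any index sets $I_\alpha$,

$$\Big\|\Big(\big\langle e_\alpha,\textstyle\sum_{i\in I_\alpha}w_i\big\rangle\Big)_{\alpha\in T}\Big\|\le2\sum_i\|w_i\|. \tag{8}$$

**The linear part.** Let $\delta_l=\nabla_{z_l}F_j$. A bar denotes the same quantity in the network with the same parameters and $g$ replaced by $0$. Let $\Pi$ be the projection of parameter space that replaces each $W_l$ by $(I-v_0v_0^T)W_l$ and sets the other blocks to zero. For fixed $K$, define the convex sets

$$
\mathcal B_K=\Big\{\theta:\|\theta-\theta_0\|\le\frac K{\sqrt{NL}}\Big\},\qquad
\mathcal U_K=\Big\{\theta\in\mathcal B_K:\|\Pi(\theta-\theta_0)\|\le\frac K{A\sqrt{NL}}\Big\}.
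$$

The second constraint is what makes the threshold sharp. Fitting the affine part moves the hidden signals by order one, but it moves them along $v_0$, which is nearly orthogonal to every neuron's direction $e_\alpha$.

We work on the event of Lemma 3.2, and later also on that of Lemma 3.4. All $O$ and $o$ bounds are deterministic and uniform over parameters, layers and steps, though they may depend on $K$.

**Lemma 3.3.** *Let $\theta\in\mathcal B_K$ and $E_l:=W_l-I$. Then*
$$\sum_l\|E_l\|_{\rm op}+\|v-v_0\|=O(t+N^{-1/2})=O(\omega), \tag{9}$$
*and for input $j$ the following hold.*

*(i) $\bar z_l=u_j+O(\omega\sqrt N)$ and $\bar\delta_l=v_0+O(\omega)$.*

*(ii) $\nabla\bar F_j=\Phi_j+O(\omega\sqrt{NL})$, where $\Phi_j$ has every weight block equal to $v_0u_j^T$, readout block $u_j$, and zero bias blocks.*

*(iii) For every set $T$ of at most $M$ neurons,*
$$\|(\bar\zeta_\alpha-\xi_{\alpha j})_{\alpha\in T}\|=O\big(\omega\sqrt M+\sqrt{NL}\,\|\Pi(\theta-\theta_0)\|\big).$$

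**The nonlinear part.** The next three lemmas assume $m\to\infty$. Then $A^2\le3\ell$ eventually, so

$$\vartheta:=(\omega A+m^{-1/2})^{1/2}\to0.$$

Let $S_j=\{\alpha:|\xi_{\alpha j}|>A\}$. Call $\alpha$ *fragile* for input $j$ if $|\xi_{\alpha j}|\ge A+1$ or $A^2(|\xi_{\alpha j}|-A)^2\le\vartheta(1+\nu_\alpha^2)$.

**Lemma 3.4.** *With probability tending to one, for all $j,k$,*
$$\sum_{\alpha\in S_j}(1+\nu_\alpha^2)\le(2+o(1))m,\qquad \sum_{\alpha\text{ fragile for }j}(1+\nu_\alpha^2)=o(m),$$
$$\kappa^2\!\!\sum_{\alpha\in S_j\cap S_k}\!\!l(\alpha)\nu_\alpha^2=\frac{Lm}2(1_{j=k}+o(1)),\qquad \sum_\alpha g(\xi_{\alpha j})g(\xi_{\alpha k})=\frac{2m}{A^2}(1_{j=k}+o(1)).$$

Given $\theta$ and $j$, call $\alpha$ *regular* if one of the following holds:

- $|\xi_{\alpha j}|<A$ and $|\zeta_\alpha|<A$;
- $A<|\xi_{\alpha j}|<A+1$ and $A<|\zeta_\alpha|<A+2$.

Let $X$ be the set of the remaining neurons. Put $\tilde h_l=\bar z_l-h_l$, $\tilde\delta_l=\bar\delta_l-\delta_l$ and $\tilde F_j=\bar F_j-F_j$.

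**Lemma 3.5.** *For $\theta\in\mathcal U_K$ and input $j$, we have $\sum_{\alpha\in X}(1+\nu_\alpha^2)=o(m)$ and $|S_j\cup X|\le M$. Moreover,*
$$\|(g(\zeta_\alpha)-g(\xi_{\alpha j}))_\alpha\|=o(\sqrt m/A),\qquad \tilde h_l=\sum_{l(\alpha)\le l}g(\zeta_\alpha)e_\alpha+O(\omega\sqrt m/A).$$

Let $J$, $\bar J$ and $\tilde J$ be the matrices with columns $\nabla F_j$, $\nabla\bar F_j$ and $\nabla\tilde F_j$, so that $J=\bar J-\tilde J$.

**Lemma 3.6.** *For $\theta,\theta'\in\mathcal U_K$,*
$$
\frac{\bar J(\theta')^T\bar J(\theta)}{NL}=G+o(1),\qquad
\frac{\tilde J(\theta')^T\tilde J(\theta)}{NL}=\frac t2I+o(t),\qquad
\frac{\bar J(\theta')^T\tilde J(\theta)}{NL}=O(\omega\sqrt t).
$$

**Proof of Theorem 2.1(b).** Put $\mu_s=\eta_sNLq^*$, which is at most 2 because $\|G\|\ge1$. Split the residual into the rescaled parts

$$r_s^\parallel=\frac{(I-P)r_s}{\sqrt{q^*}},\qquad r_s^\perp=\frac{A\,Pr_s}{\sqrt{q^*t}},$$

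and define

$$V_s=\|r_s^\parallel\|+\|r_s^\perp\|,\qquad \mathcal E_s=\mu_s\big(\|r_s^\parallel\|+t\|r_s^\perp\|\big).$$

The barred network is affine in its input, so $P\bar F=0$ and $\bar JP=0$ at every $\theta$.

*The initial residual.* At initialisation the hidden signals are independent of $v_0$. With probability tending to one $\|h_L\|\le2\sqrt N$, so $r_0^\parallel=O_{\mathbb P}(1)$. By (7) and Lemmas 3.4 and 3.5, the Gram matrix of the $n$ vectors $A\tilde h_L/\sqrt{2m}$ tends to $I$ in probability. Since $\tilde F_j(\theta_0)=\langle v_0,\tilde h_L\rangle$, it follows that

$$\frac A{\sqrt{2t}}\tilde F(\theta_0)\Rightarrow\mathcal N(0,I). \tag{10}$$

Now
$$r_0^\perp=-\frac A{\sqrt t}P\tilde F(\theta_0)-\frac A{\sigma_b\sqrt L}PY.$$
The second term is deterministic, and it is bounded because $A^2\le3\ell\le6L$. Thus $V_0=O_{\mathbb P}(1)$. If $P\ne0$, then also $1/\|r_0^\perp\|=O_{\mathbb P}(1)$.

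*One step.* The update is

$$\theta_{s+1}-\theta_s=-\frac{\mu_s}{NL}J(\theta_s)\Big(r_s^\parallel+\frac{\sqrt t}Ar_s^\perp\Big).$$

On $\mathcal U_K$, for large $N$, we have $\|\bar J\|_{\rm op}\le2\sqrt{nNL}$, $\|\tilde J\|_{\rm op}\le\sqrt{NLt}$ and $\Pi\bar J=O(\omega\sqrt{NL})$. The last bound uses $\Pi\Phi_j=0$. Since $\bar JP=0$, $\sqrt t\le\omega$ and $\omega A\to0$, the condition $\theta_s\in\mathcal U_K$ implies

$$\|\theta_{s+1}-\theta_s\|\le\frac{3\sqrt n\,\mathcal E_s}{\sqrt{NL}},\qquad \|\Pi(\theta_{s+1}-\theta_s)\|\le\frac{\mathcal E_s}{A\sqrt{NL}}. \tag{11}$$

By Lemma A.2, $r_{s+1}=(I-\mu_s\Theta_s)r_s$, where

$$\Theta_s=\frac1{NL}\int_0^1J\big(\theta_s+w(\theta_{s+1}-\theta_s)\big)^TJ(\theta_s)\,dw.$$

Suppose that $\theta_{s+1}\in\mathcal U_K$ as well. With respect to $\operatorname{ran}G\oplus\ker G$, Lemma 3.6 shows that $\Theta_s$ has diagonal blocks $G+o(1)$ and $\frac t2I+o(t)$. Its off-diagonal blocks are $O(\omega\sqrt t+t)=O(\omega\sqrt t)$. After rescaling, these contribute $O(\mu_s\omega t/A)\|r_s^\perp\|$ to $r^\parallel_{s+1}$ and $O(\mu_s\omega A)\|r_s^\parallel\|$ to $r^\perp_{s+1}$. Hence

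$$r_{s+1}^\parallel=(I-\mu_sG)r_s^\parallel+o(\mathcal E_s),\qquad r_{s+1}^\perp=(1-\mu_st/2)\,r_s^\perp+o(\mathcal E_s). \tag{12}$$

Let $2c_0$ be the smaller of $c/2$ and the least positive eigenvalue of $G$. On $\operatorname{ran}G$ the matrix $I-\mu_sG$ has norm at most $1-2c_0\mu_s$. For large $N$, (12) therefore gives

$$V_{s+1}\le V_s-c_0\mathcal E_s. \tag{13}$$

*All steps.* Assume $V_0\le c_0K/(3\sqrt n)$. If $\theta_0,\dots,\theta_s\in\mathcal U_K$, then (13) for the earlier steps, together with $c_0\mathcal E_s\le V_s$, gives

$$\sum_{i\le s}\mathcal E_i\le V_0/c_0. \tag{14}$$

Summing (11) shows that $\theta_{s+1}\in\mathcal U_K$. By induction, (11)–(14) hold for all $s$. In particular $V_{s+1}\le(1-c_0t\mu_s)V_s$, so $V_s\to0$. Since $V_0=O_{\mathbb P}(1)$ and $K$ is arbitrary, this happens with probability tending to one. ∎

**Proof of Theorem 2.2.** (a) Note that $\mu_st/2=\lambda\eta_s$. By (14), the errors in (12) sum to $o_{\mathbb P}(1)$. Thus, uniformly in $s$,

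$$r_s^\perp=\prod_{i<s}(1-\lambda\eta_i)\,r_0^\perp+o_{\mathbb P}(1).$$

Since $\lambda\eta_i\le t\to0$, the product is $e^{-\lambda\tau_s}+o(1)$ uniformly. The first claim follows because $1/\|r_0^\perp\|=O_{\mathbb P}(1)$.

It implies $\lambda\tau_{T_D}\to\log D$ in probability. Together with $\lambda\eta_i\le(2-c)t/(2\|G\|)$, this gives (4) and its case of equality.

(b) Lemmas 3.2–3.6 and (10) do not involve the labels, so we may apply them to the training and test inputs together. For a test input $j$, Lemmas A.2 and 3.6 give

$$
|\tilde F_j(\theta_{s+1})-\tilde F_j(\theta_s)|\le\mu_s\Big[O(\omega\sqrt t)\|r_s^\parallel\|+o(t)\Big(\|r_s^\parallel\|+\frac{\sqrt t}A\|r_s^\perp\|\Big)\Big]=o\Big(\frac{\sqrt t}A\mathcal E_s\Big).
$$

By (14), the total change is $o_{\mathbb P}(\sqrt t/A)$. Finally, $P'f^{\rm test}=-\sqrt{q^*}P'\tilde F^{\rm test}$ and $\varsigma^2\sim2q^*t/A^2$. This proves the first claim, and (10) gives the second. ∎

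**Proof of Theorem 2.1(a).** Now $M=O(1)$. Run gradient descent on the barred network, with the same initial point and step sizes.

On $\mathcal B_K$, Lemma 3.3(ii) gives $\Theta_s=G+o(1)$, and $P\Theta_s=\Theta_sP=0$. The induction above therefore applies with $V_s=\|r_s^\parallel\|$, $\mathcal E_s=\mu_sV_s$ and $\mathcal B_K$ in place of $\mathcal U_K$. As before, $V_0=O_{\mathbb P}(1)$.

Since $\Pi\bar J=O(\omega\sqrt{NL})$, (14) yields $\sup_s\|\Pi(\theta_s-\theta_0)\|=O_{\mathbb P}(\omega/\sqrt{NL})$. Lemma 3.3(iii) then shows that $|\bar\zeta_\alpha-\xi_{\alpha j}|=O_{\mathbb P}(\omega)$, uniformly over neurons, inputs and steps.

Choose $\omega'$ with $\omega'/\omega\to\infty$ and $\omega'\sqrt\ell\to0$, and let $\xi^*=\max_{\alpha,j}|\xi_{\alpha j}|$. Outside an event of probability $o(1)$,

$$\{\xi^*<A-\omega'\}\subseteq\mathcal T\subseteq\{\xi^*<A+\omega'\}.$$

Indeed, on the left event every barred preactivation stays in $(-A,A)$. The two networks then have the same outputs and gradients at each iterate, so their trajectories coincide. The right inclusion holds because $\mathcal T$ forces $\zeta=\bar\zeta$ at initialisation.

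If $A\le2\sqrt\ell$, then $A\omega'\to0$, and Lemma A.1 gives $\mathbb P(\max_j|\xi_{\alpha j}|\ge A\pm\omega')\sim np$. Here we use $|G_{jk}|<1$ for $j\ne k$, which holds because the inputs are distinct and share a nonzero coordinate. By independence and Lemma 3.1,

$$\mathbb P(\xi^*<A\pm\omega')=\big(1-(1+o(1))np\big)^{NL}=e^{-nm/\kappa^2}+o(1).$$

If $A>2\sqrt\ell$, then $m\to0$ and a union bound gives $\mathbb P(\xi^*\ge A-\omega')\to0$, so the same estimate holds.

On $\mathcal T$ we have $Pr_s=-PY$, which proves the bound on the loss. For the final assertion of the theorem, if $m\not\to\infty$, apply part (a) along a subsequence on which $m$ is bounded. ∎

### 3.2 Discussion and practical takeaways

The rate $\lambda$ is independent of $a$ and $\phi_1$ because the EOC equations force $q^*\,\mathbb E[g'(Z)^2]\sim\sigma_b^2$. A larger linear region makes saturation rarer and the signal stronger, and the two effects cancel. The rate for the affine part is of order $NLq^*$ and does grow with $a$. It limits the step size, which produces (4).

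The tangent kernel is thus a linear kernel plus a diagonal term, a form whose capacity to memorise is studied in [18]. Here the diagonal term arises because different inputs saturate almost disjoint sets of neurons.

These conclusions agree with three observations in [1]: the best $a$ need not be the largest, $\sigma_b^2$ should not be too small, and the shape of the tails matters little. Those experiments use stochastic gradient descent on far more examples than the width, so they lie outside our hypotheses.

## 4 Conclusion and avenues for future work

The correlation error in (3) tends to zero as the linear region grows, but reliable training requires it to stay well above $1/(NL)$. Above that level, each reduction of the error increases the training time in proportion.

We have not treated data sets that grow with $N$, unstable step sizes, or $L\varepsilon$ of order one. It would also be interesting to fix $a$ and shrink $\sigma_b$. This gives the same initialisation up to scale, but the bound $A/(\sigma_b\sqrt L)=O(1)$ used for the labels then fails, and we do not know whether the threshold is the same.

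## A Supporting lemmas

Both lemmas are standard. An estimate like Lemma A.1(ii) is used in [15] to count neurons that change state.

**Lemma A.1.** *Let $A\to\infty$, so that $p=\mathbb P(|Z|>A)\sim\sqrt{2/\pi}\,e^{-A^2/2}/A$.*

*(i) Given $|Z|>A$, the variable $A(|Z|-A)$ exceeds $w\ge0$ with probability at most $e^{-w}$, and it converges in law to a standard exponential.*

*(ii) For large $A$ and all $w\ge0$, $\;\mathbb P\big(A\big||Z|-A\big|\le w\big)\le4pwe^w$.*

*(iii) If $Z,Z'$ are jointly Gaussian and standard, with fixed correlation $\rho\in(-1,1)$, then $\mathbb P(|Z|>A,\,|Z'|>A)=o(p)$.*

*Proof.* For (i), shifting the tail integral by $w/A$ gives the bound, and the asymptotic formula for $p$ gives the limit.

For (ii), the relevant interval has length at most $2w/A$. On it $z^2\ge A^2-2w$, so the density of $|Z|$ is at most $2Ape^w$.

In (iii), one of $|Z\pm Z'|$ exceeds $2A$. This has probability at most $4e^{-A^2/(1+|\rho|)}=o(p)$. ∎

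**Lemma A.2.** *With gradients computed by backpropagation, under any convention at the kinks,*
$$F_j(\theta')-F_j(\theta)=\int_0^1\big\langle\nabla F_j(\theta+w(\theta'-\theta)),\,\theta'-\theta\big\rangle\,dw.$$

*Proof.* Each preactivation $z(w)$ is Lipschitz in $w$. Its derivative therefore vanishes almost everywhere on the set where $z(w)$ is one of the finitely many kinks. Hence $(\phi\circ z)'=\phi'(z)z'$ almost everywhere, under any convention. Apply this layer by layer and integrate. ∎

## B Section 3 proofs

### B.1 Lemma 3.1

By (2), the odd function $\varphi(z)=\sigma_w(z-g(z))$ satisfies $\mathbb E[\varphi'(Z)^2]=1$ and $\mathbb E[\varphi(Z)^2]=1-\varepsilon$. Its normalised Hermite coefficients thus satisfy $\sum_{k\ge1}(k-1)\hat\varphi_k^2=\varepsilon$. So $\varphi(Z)-\hat\varphi_1Z\to0$ in $L^2$ and $\hat\varphi_1^2\to1$. This forces $\sup|\varphi|=\sigma_wA\to\infty$.

Also $1\le\sigma_w^2\le1/(1-p)$. If $A$ were bounded along a subsequence, then $1-p$ would be at least a constant multiple of $A^2$, and $\sigma_wA$ would be bounded. Hence $A\to\infty$ and $\sigma_w-1=O(p)$.

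Gaussian integration by parts gives $\mathbb E[Zg]=\mathbb E[g']$. Therefore

$$\varepsilon/\sigma_w^2=\mathbb E[(1-g')^2]-\mathbb E[(Z-g)^2]=\mathbb E[g'^2]-\mathbb E[g^2].$$

Given $|Z|>A$, we have $|Z|/A\to1$ in probability. So both $g'(Z)$ and $|g(Z)|/(|Z|-A)$ tend to $\kappa$ in probability, and both are at most 2. Lemma A.1(i) now gives

$$\mathbb E[g'^2]\sim\kappa^2p,\qquad \mathbb E[g^2]\sim2\kappa^2p/A^2,\qquad \mathbb E[g^4]=O(p/A^4). \tag{15}$$

The claims follow, using $\log(1/p)\sim A^2/2$. ∎

### B.2 Lemma 3.2

(i) We combine a martingale bound with the usual net argument [19]. Fix unit $M$-sparse vectors $x,y$, and put

$$U_l=\sum_{l(\alpha)=l}x_\alpha e_\alpha,\qquad H_l=\sum_{l(\beta)\le l}y_\beta e_\beta,\qquad \Sigma_k(x,y)=\sum_{l=1}^k\langle U_l,H_{l-1}\rangle.$$

Let $\Sigma_k'$ be the same sum with the terms for which $\|H_{l-1}\|>2$ removed. Given the earlier layers, $U_l$ is uniform on a sphere, and the squared radii of these spheres sum to at most 1. A uniform unit vector $U$ satisfies $\mathbb E e^{\langle U,h\rangle}\le e^{\|h\|^2/(2N)}$. Hence

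$$\mathbb P(|\Sigma_k'|>w)\le2e^{-Nw^2/8}.$$

Take a $\frac14$-net of the unit sphere on each support of size $M$. There are at most $(9(NL+d+1))^M$ points in all. By a union bound, with probability tending to one, $\Sigma_k'=O(\sqrt{M\ell/N})=O(\omega)$ for all pairs of net points and all $k\le L+1$.

We remove the truncation by induction on $k$. Suppose that $\|H_l\|\le2$ for all $l<k$ and all unit $M$-sparse $y$, as is true for $k=1$. Then $\Sigma_k=\Sigma_k'$. Since $\Sigma_k$ is bilinear, its supremum over unit sparse vectors is at most twice its maximum on the nets, and so is $O(\omega)$. Finally $\|H_k\|^2\le1+2|\Sigma_k(y,y)|\le4$, which continues the induction. The case $k=L+1$ is (6).

(ii) The vector $B_l\sim\mathcal N(0,l\varepsilon I)$ is independent of the $e_\alpha$. Gaussian tail bounds and a union bound give both claims, since $N/\ell\to\infty$ and $\sqrt{t\ell}\le\omega$.

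(iii) Apply Gram–Schmidt to the first $d$ standard basis vectors followed by $v_0$, and let $O$ be the resulting $N\times(d+1)$ matrix. Given $v_0$, the $Q_lO$ are independent uniform frames. On an extended space we may therefore write $Q_lO=\Gamma_l(\Gamma_l^T\Gamma_l)^{-1/2}$, with independent standard Gaussian matrices $\Gamma_l$.

With probability tending to one:

- every row $\Gamma_\alpha$ has norm $O(\sqrt\ell)$;
- every $\Gamma_l^T\Gamma_l/N$ equals $I+O(\sqrt{\ell/N})$;
- $O^Tv_0=(0,\dots,0,1)+O(\sqrt{\ell/N})$.

Then $\sqrt N\,O^Te_\alpha=\Gamma_\alpha+O(\ell/\sqrt N)$. Take $\xi_{\alpha j}=\langle\Gamma_\alpha,(\hat x_j,0)\rangle$, and let $\nu_\alpha$ be the last entry of $\Gamma_\alpha$. ∎

### B.3 Lemma 3.3

Write $\Delta_l=W_l-\sigma_wI$. By Cauchy–Schwarz, each of $\sum_l\|\Delta_l\|_F$, $\sum_l\|b_l-b_l^0\|$ and $\|v-v_0\|$ is at most $K/\sqrt N$. Together with $L(\sigma_w-1)=O(t)$, this gives (9).

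Telescoping the forward pass gives

$$\bar z_l=u_j+B_l+\sum_{i\le l}\Big(E_i\bar z_{i-1}+\frac{b_i-b_i^0}{\sqrt{q^*}}\Big). \tag{16}$$

Recall that $q^*=\sigma_b^2/\varepsilon\to\infty$. Taking the maximum over $l$ and using (9) gives $\|\bar z_l\|\le2\sqrt N$, and then $\bar z_l=u_j+O(\omega\sqrt N)$. Also $\bar\delta_l=W_{l+1}^T\cdots W_L^Tv=v_0+O(\omega)$. This proves (i).

The weight, bias and readout blocks of $\nabla\bar F_j$ are $\bar\delta_l\bar z_{l-1}^T$, $\bar\delta_l/\sqrt{q^*}$ and $\bar z_L$. Thus (ii) follows from (i).

For (iii), take the inner product of (16) with $e_\alpha$. By Lemma 3.2, the first two terms give $\xi_{\alpha j}+O(\omega)$. The bias increments have total norm $O(\omega)$, and (8) applies to them. Split

$$E_i=(\sigma_w-1)I+v_0v_0^T\Delta_i+(I-v_0v_0^T)\Delta_i.$$

Applied to the $\bar z_{i-1}$, the first pieces have total norm $O(t\sqrt N)=O(\omega\sqrt M)$. The third pieces have total norm at most $2\sqrt{NL}\,\|\Pi(\theta-\theta_0)\|$. We apply (8) to both. The second pieces are multiples of $v_0$ of total norm $O(1)$. Since $\langle e_\alpha,v_0\rangle=O(\omega)$ by (6), they contribute $O(\omega)$ to each of the at most $M$ entries. ∎

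### B.4 Lemma 3.4

Each sum has independent terms. Consider the first sum, and the last two with $j=k$. Their means are

$$2NLp,\qquad \kappa^2Np\,\frac{L(L+1)}2,\qquad NL\,\mathbb E[g^2].$$

These have the stated sizes by Lemma 3.1. Using (15), each variance is $O(1/m)$ times the squared mean, so Chebyshev's inequality applies.

For $j\ne k$, Lemma A.1(iii) gives $\mathbb P(\alpha\in S_j\cap S_k)=o(p)$. By Hölder's inequality,

$$\mathbb E|g(\xi_{\alpha j})g(\xi_{\alpha k})|\le\mathbb E[g^4]^{1/2}\,\mathbb P(\alpha\in S_j\cap S_k)^{1/2}=o(p/A^2).$$

Markov's inequality now handles both off-diagonal sums.

For the fragile neurons, condition on $\nu_\alpha$. Apply Lemma A.1(i) with $w=A$, and Lemma A.1(ii) with $w=\sqrt{\vartheta(1+\nu_\alpha^2)}$. The mean of the sum is $O((e^{-A}+\sqrt\vartheta)NLp)=o(m)$, and Markov's inequality applies again. ∎

### B.5 Lemma 3.5

We omit the index $j$. From (5), $\tilde h_0=0$ and $\tilde h_i=W_i\tilde h_{i-1}+\sum_{l(\alpha)=i}g(\zeta_\alpha)e_\alpha$. Therefore

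$$\tilde h_i=\sum_{l(\alpha)\le i}g(\zeta_\alpha)e_\alpha+\sum_{k\le i}E_k\tilde h_{k-1}, \tag{17}$$

$$\bar\zeta_\alpha-\zeta_\alpha=\sum_{l(\beta)<l(\alpha)}g(\zeta_\beta)\langle e_\alpha,e_\beta\rangle+\Big\langle e_\alpha,\sum_{k\le l(\alpha)}E_k\tilde h_{k-1}\Big\rangle. \tag{18}$$

We prove by induction on $l$ that $g(\zeta)$, restricted to the layers below $l$, is $M$-sparse with norm at most $2\sqrt m/A$. This is vacuous for $l=1$. Assume it for $l$. No constant below depends on $l$.

By (7), (9) and (17), $\|\tilde h_i\|\le3\sqrt m/A$ for $i<l$. Let $T$ be a set of at most $M$ neurons in the layers up to $l$. Applying (6) to the first term of (18) and (8) to the second gives $\|(\bar\zeta-\zeta)_T\|=O(\omega\sqrt m/A)$. By Lemma 3.3(iii) and the definition of $\mathcal U_K$, for large $N$,

$$\|(\zeta-\xi)_T\|=O(\omega\sqrt m+1/A)=O(\vartheta^2\sqrt m/A)\le\vartheta\sqrt m/A. \tag{19}$$

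Suppose that $\alpha\in X$ is not fragile. The definition of regularity gives $|\zeta_\alpha-\xi_\alpha|\ge\big||\xi_\alpha|-A\big|$, and hence

$$1+\nu_\alpha^2\le A^2(\zeta_\alpha-\xi_\alpha)^2/\vartheta.$$

If $T\subseteq X$, then Lemma 3.4 and (19) give

$$\sum_{\alpha\in T}(1+\nu_\alpha^2)\le o(m)+\vartheta m=o(m).$$

In particular $|T|=M$ is impossible. We may therefore take $T$ to be all of $X$ in the layers up to $l$.

In these layers $S\cup X$ has at most $(2+o(1))m\le M$ elements, and it contains the supports of $g(\zeta)$ and $g(\xi)$. Since $g$ is 2-Lipschitz, (19) gives $\|g(\zeta)-g(\xi)\|\le2\vartheta\sqrt m/A$ there. Lemma 3.4 gives $\|g(\xi)\|\le(\sqrt2+o(1))\sqrt m/A$, which closes the induction.

The step $l=L$ proves the first three claims. The last follows from (17) and (9). ∎

### B.6 Lemma 3.6

The first estimate follows from Lemma 3.3(ii), since $\langle\Phi_j,\Phi_k\rangle=N(L+1)G_{jk}$.

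For the other two, fix $j$ and put $T=S_j\cup X$. This set contains the support of $g'(\zeta)$. Let

$$\gamma_l=\nabla_{h_l}F_j,\qquad \psi_\alpha=g'(\zeta_\alpha)\langle e_\alpha,\gamma_{l(\alpha)}\rangle.$$

Backpropagation reads

$$\gamma_L=v,\qquad \delta_l=\gamma_l-\sum_{l(\alpha)=l}\psi_\alpha e_\alpha,\qquad \gamma_{l-1}=W_l^T\delta_l.$$

Since $|1-g'|\le1$, (9) gives $\|\delta_l\|\le2$. Telescoping,

$$\gamma_l=v-\sum_{l(\beta)>l}\psi_\beta e_\beta+\sum_{i>l}E_i^T\delta_i.$$

By Lemma 3.2(iii), (6), (8) and (9),

$$\Big\|\Big(\langle e_\alpha,\gamma_{l(\alpha)}\rangle-\frac{\nu_\alpha}{\sqrt N}\Big)_{\alpha\in T}\Big\|=O\big(\omega\sqrt t+\omega\|\psi\|+t+N^{-1/2}\big)=o(\sqrt t)+O(\omega\|\psi\|).$$

Here we used $N^{-1/2}=\sqrt{t/m}$.

On $S_j\setminus X$ we have $1<|\zeta_\alpha|/A<1+2/A$, so $g'(\zeta_\alpha)=\kappa+o(1)$ uniformly. Moreover $\sum_X\nu_\alpha^2=o(m)$ and $\sum_{S_j}\nu_\alpha^2=O(m)$. Absorbing the term $O(\omega\|\psi\|)$, we obtain

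$$\|\psi\|=O(\sqrt t),\qquad \psi=\frac\kappa{\sqrt N}\,\nu1_{S_j}+o(\sqrt t). \tag{20}$$

Subtracting the two backward passes gives

$$\tilde\delta_l=\sum_{l(\alpha)\ge l}\psi_\alpha e_\alpha+\sum_{i>l}E_i^T\tilde\delta_i.$$

By (7) and (9), $\max_l\|\tilde\delta_l\|=O(\sqrt t)$, so the last sum is $O(\omega\sqrt t)$. Lemmas 3.3 and 3.5 give $h_l=u_j+O(\omega\sqrt N)$. Therefore

$$
\begin{aligned}
\nabla_{W_l}\tilde F_j&=\tilde\delta_lh_{l-1}^T+\bar\delta_l\tilde h_{l-1}^T\\
&=\Big(\sum_{l(\alpha)\ge l}\psi_\alpha e_\alpha\Big)u_j^T+v_0\Big(\sum_{l(\alpha)<l}g(\zeta_\alpha)e_\alpha\Big)^T+O(\omega\sqrt m),\\
\nabla_v\tilde F_j&=\sum_\alpha g(\zeta_\alpha)e_\alpha+O(\omega\sqrt m),\\
\nabla_{b_l}\tilde F_j&=\tilde\delta_l/\sqrt{q^*}=O(\omega\sqrt m).
\end{aligned} \tag{21}
$$

The sums involving $g(\zeta)$ have norm $O(\sqrt m/A)=o(\sqrt m)$. By (20), it follows that $\nabla\tilde F_j=\Psi_j+o(\sqrt{Lm})$, where $\Psi_j$ has $l$th weight block

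$$\frac\kappa{\sqrt N}\Big(\sum_{\alpha\in S_j,\ l(\alpha)\ge l}\nu_\alpha e_\alpha\Big)u_j^T$$

and all other blocks zero. The vector $\Psi_j$ does not depend on $\theta$. By (7) and Lemma 3.4,

$$\langle\Psi_j,\Psi_k\rangle=G_{jk}\,\kappa^2\!\!\sum_{\alpha\in S_j\cap S_k}\!\!l(\alpha)\nu_\alpha^2+O(\omega Lm)=\frac{Lm}2(1_{j=k}+o(1)).$$

Since $Lm=NLt$, this proves the second estimate.

For the third, recall that $u_k$ lies in the span of layer $0$ and that $v_0$ is layer $L+1$. By (6),

$$\Big\langle v_0,\sum_{l(\alpha)\ge l}\psi_\alpha e_\alpha\Big\rangle=O(\omega\sqrt t),\qquad \Big\langle u_k,\sum_{l(\alpha)<l}g(\zeta_\alpha)e_\alpha\Big\rangle=O(\omega\sqrt{Nm}).$$

Thus (21) gives $\langle\Phi_k,\nabla\tilde F_j\rangle=O(\omega L\sqrt{Nm})$. By Lemma 3.3(ii), replacing $\Phi_k$ with $\nabla\bar F_k(\theta')$ changes this by $O(\omega\sqrt{NL}\cdot\sqrt{Lm})$, which has the same order. Dividing by $NL$ gives $O(\omega\sqrt t)$. ∎
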